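# Learning Without Occam's Razor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Van Horn and Martinez showed that one can learn in Haussler's model by fitting $m$ examples within a hypothesis space of pseudodimension $O(m^a)$, $a<1$. We prove that this method misses problems that are statistically as easy as fitting a few parameters. We construct a class of $[0,1]$-valued functions whose uniform $L_1$ covering numbers are $O(\epsilon^{-2}\log^3\epsilon^{-1})$ and whose fat-shattering dimension grows as slowly as we please. On this class no hypothesis space of finite pseudodimension, even one drawn at random, does better in the worst case than a constant prediction. Any Occam algorithm for it needs dimension $\Omega(m)$, which is the cost of storing the sample.

## 1. Introduction

An Occam algorithm fits the training examples with a hypothesis from a space whose dimension is much smaller than the number of examples. Blumer et al. [7] proved that such algorithms learn in the PAC model. Van Horn and Martinez [19] proved the corresponding result for Haussler's model [12], with the pseudodimension in place of the VC dimension.

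We ask whether this principle accounts for all learning. For Boolean functions, and with no limit on running time, it does: a learnable class has finite VC dimension and can serve as its own hypothesis space. A learnable class of real-valued functions may have infinite pseudodimension, but this alone proves little, since an arbitrarily small perturbation can make the pseudodimension infinite. An Occam algorithm can ignore such perturbations. It may round the functions, replace them with entirely different ones, and change its hypothesis space with the sample size. One might expect these freedoms to suffice, at least for classes that satisfy the same covering bounds as a class of small pseudodimension.

We show that they do not. There is a class that empirical risk minimization learns with the sample complexity of a class of constant pseudodimension, but on which every hypothesis space of finite pseudodimension fails completely. The failure occurs on noise-free data, for every bounded loss function, and even if the hypothesis space is random. It follows that a bound on the fat-shattering dimension guarantees an Occam algorithm only in the trivial case where it already bounds the pseudodimension.

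## 2. Background

### 2.1. Haussler's Model and Loose ERM

Let $X$ be an instance space, $Y=[0,1]$ the outcome space, $Y'$ a decision space, and $l:Y'\times Y\to[0,M]$ a loss function. A hypothesis is a function $h:X\to Y'$. Its *risk* $\mathbf r_D(h)$ is the mean of $l(h(x),y)$ under a distribution $D$ on $X\times Y$. Its *empirical risk* $\hat{\mathbf r}(h;\bar z)$ is the mean over a sample $\bar z$. For a hypothesis space $H$, let $l_H$ be the class of functions $(x,y)\mapsto l(h(x),y)$, $h\in H$. The *absolute* and *squared* losses are $|y'-y|$ and $(y'-y)^2$, with $Y'=[0,1]$.

Haussler measures accuracy by $d_\nu(r,s)=|r-s|/(\nu+r+s)$. The *sample complexity* is the number of examples needed to come within $d_\nu$-distance $\alpha$ of the best risk in the class, with confidence $1-\delta$, for every $D$.

Van Horn and Martinez consider spaces $H_1\subseteq H_2\subseteq\cdots$ in which $l_{H_i}$ has pseudodimension at most $i$. Given $m$ examples, their *loose ERM algorithm* matches the best empirical risk in $H_s$ using a hypothesis from a space of dimension at most $p(s)m^a$, where $p$ is polynomially bounded and $a<1$. They show that such an algorithm, combined with a hold-out set, has polynomial sample complexity.

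### 2.2. Measures of Complexity

Let $G$ be a class of real functions on $X$. It *$\epsilon$-shatters* a finite set $S$ if there is a function $\tau:S\to\mathbb R$ such that, for each $U\subseteq S$, some $g\in G$ is *high* on $U$ (meaning $g\ge\tau+\epsilon$) and *low* on $S\setminus U$ (meaning $g\le\tau-\epsilon$). The *fat-shattering dimension* $\mathrm{fat}_G(\epsilon)$ is the supremum of the sizes of such sets [14]. The *pseudodimension* is
$$\mathrm{pdim}(G)=\sup_{\epsilon>0}\mathrm{fat}_G(\epsilon).$$
For each fixed $\theta$, the sets $\{x:g(x)>\theta\}$, $g\in G$, have VC dimension at most $\mathrm{pdim}(G)$.

The *capacity* $\mathcal C(\epsilon,G)$ is the supremum, over distributions $\mu$, of the number of members of $G$ that can be pairwise more than $\epsilon$ apart in $L_1(\mu)$. It bounds the covering numbers. Haussler's sample bounds use the pseudodimension only to control the capacity. He shows [12] that if $\mathcal C(\epsilon,l_H)=O(\epsilon^{-k})$, then empirical risk minimization over $H$ has sample complexity
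$$O\big((\alpha^2\nu)^{-1}(k\log(\alpha\nu)^{-1}+\log\delta^{-1})\big).\tag{1}$$
Classes of polynomial capacity are said to have *finite metric dimension*. They are also called *Euclidean* [16], or *of VC type*.

For bounded classes, finite pseudodimension implies finite metric dimension. That in turn implies finite fat-shattering dimension at every scale, which characterizes uniform convergence and agnostic learnability [1, 4]. For Boolean classes the three conditions coincide. To our knowledge it has not been determined whether every class of finite metric dimension can be approximated by classes of finite pseudodimension.

The closest earlier result is due to Alon, Hanneke, Holzman and Moran [2]. They give a class of *partial* Boolean functions of VC dimension 1 for which the set of all outputs of any learner has infinite VC dimension. Blondal et al. [6] show that total extensions of large-margin halfspaces have unbounded Littlestone dimension. The example of [2] relies on a promise that the data avoid the undefined points. Giving those points the value $1/2$ produces a class with infinite fat-shattering dimension at scale $1/4$. Our functions are total, and they are learnable at the rate (1) under every distribution.

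Maiorov and Ratsaby [15] study approximation of smooth functions by classes of finite pseudodimension, where the error tends to zero as the dimension grows. Dudley [10] compares convex hulls of VC classes with conditions on covering numbers. Random hypothesis spaces arise from random projection [3], and have been studied when the spaces are finite [5] or linear [13].

Board and Pitt [8] prove a converse to Occam's Razor for polynomial-time PAC learning of classes closed under exception lists. Their bounds may grow with the encoding lengths of the target and the examples. Our question is statistical, and the dimension may depend only on the class and the sample size.

## 3. Summary of Results

Since we are proving a lower bound, we use a generous notion of Occam algorithm.

**Definition 1** *Let $F$ be a class of functions $X\to[0,1]$, and let $l$ be the absolute or the squared loss. The* Occam dimension *$d_F(m)$ is the least $d\ge1$ for which there is a random hypothesis space $H$, always satisfying $\mathrm{pdim}(l_H)\le d$, such that for every sequence $\bar z$ of $m$ examples*
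$$\mathbf{Pr}_H\Big[\exists h\in H.\ \hat{\mathbf r}(h;\bar z)\le\inf_{f\in F}\hat{\mathbf r}(f;\bar z)+\tfrac18\Big]\ge\tfrac12 .$$

The distribution of $H$ may depend on $F$ and $m$, but not on $\bar z$. A loose ERM algorithm shows that $d_F(m)=O(m^a)$ for each $F=H_s$. Definition 1 also allows randomness, an additive error, unlimited running time, and hypothesis spaces unrelated to $F$.

**Definition 2** *The* blind risk *of a loss $l$ is $r_0=\inf_{y'\in Y'}\frac12\big(l(y',0)+l(y',1)\big)$.*

This is the best risk attainable without looking at the instance, when the outcomes 0 and 1 are equally likely. It is $1/2$ for the absolute loss and $1/4$ for the squared loss.

Let $\psi(\epsilon)\ge2$ increase to infinity as $\epsilon\to0$, however slowly. We construct a class $F$ with
$$\mathrm{fat}_F(\epsilon)\le\psi(\epsilon)\qquad\text{and}\qquad\mathcal C(\epsilon,F)=O\big(\epsilon^{-2}\ln^3(e/\epsilon)\big),$$
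such that no hypothesis space of finite pseudodimension can guarantee any fixed improvement on the blind risk for data labeled by $F$ (Theorem 9).

There are two consequences. First, $d_F(m)=\Theta(m)$, and the condition on $\psi$ cannot be weakened (Corollary 10). Second, $F$ is a class of VC type that cannot be obtained, even approximately, from classes of finite pseudodimension by convex hulls, continuous combinations and pointwise limits (Corollary 11).

The construction has two steps. We first build a system of sets with very simple intersections, and label the elements of each set so that no class of VC dimension less than $n$ is correlated with the labels. We then link $T$ such systems so that each label changes the function value by only $1/T$. The labels then contribute to shattering only at scale $1/T$. A hypothesis that separates the value 0 from the value 1 must nevertheless detect at least one of the $T$ steps between them.

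## 4. Proof of Result

We use two known theorems, together with the Chernoff and Hoeffding inequalities.

**Theorem 1** *(Sauer [17].) A set of binary vectors of length $N$ with VC dimension at most $d$ has at most $\sum_{j\le d}\binom Nj$ members.*

If $d\le\beta N$ with $0<\beta\le1$, this sum is at most $(e/\beta)^{\beta N}$.

**Theorem 2** *(From Theorems 2.6.7 and 2.14.1 of [18].) There is an absolute constant $C_1$ with the following property. If $l$ takes values in $[0,1]$, $\mathrm{pdim}(l_H)\le d$ with $d\ge1$, and $\bar z$ consists of $m$ independent examples from a finitely supported $D$, then*
$$\mathbf E\sup_{h\in H}|\hat{\mathbf r}(h;\bar z)-\mathbf r_D(h)|\le C_1\sqrt{d/m}.$$

The first lemma is a case of a theorem of Erdős and Hajnal [11]. We include the usual deletion argument.

**Lemma 3** *Let $n\ge3$ and $0<\beta<1$. For every large $N$ there is a hypergraph $(V,E)$ with $N$ vertices and edges of size $n$ such that*

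1. *two edges share at most one vertex;*
2. *if each two of three vertices lie in an edge, then all three lie in one edge;*
3. *every set of at least $\beta N$ vertices contains an edge.*

*Proof.* Let $\kappa=\lceil16(2/\beta)^n\rceil$, and draw $\kappa N$ independent uniform $n$-subsets of $V$. For large $N$, a given set of at least $\beta N$ vertices contains a given draw with probability at least $(\beta/2)^n$. By the Chernoff bound it contains fewer than $8N$ draws with probability at most $e^{-2N}$. Hence, with probability tending to 1, every such set contains at least $8N$ draws.

A draw contains a given pair of vertices with probability at most $(n/N)^2$. So the expected number of pairs of draws sharing two vertices is at most $(\kappa N)^2N^2(n/N)^4$. The expected number of triples of distinct draws that contain, respectively, the three sides of a triangle is at most $(\kappa N)^3N^3(n/N)^6$. Both bounds are independent of $N$. With probability tending to 1 there are fewer than $N$ such pairs and triples. Delete one draw from each, and let $E$ consist of the remaining draws. □

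The next lemma gives the labeled set system. Its device of hiding from each vertex the coordinates attached to it is borrowed from the number-on-the-forehead model [9].

**Lemma 4** *Let $n\ge3$ and $0<\zeta<1$. There are a hypergraph $(V,E)$ with edges of size $n$ and properties 1 and 2 above, finite sets $A$ and $B$, and for each $b\in B$ an injection $\pi_b:V\to A$ and a labeling $\sigma_b:V\to\{0,1\}$ taking each value equally often, such that the following hold.*

1. *If $b\ne b'$, then $\pi_b(V)\cap\pi_{b'}(V)$ has at most one element or equals $\pi_b(L)$ for some $L\in E$.*
2. *If a family of functions $c_b:A\to\{0,1\}$, $b\in B$, has VC dimension less than $n$, then*
$$\frac1{|B|}\sum_{b\in B}\Big|\mathbf E\big[c_b(\pi_b(v))\mid\sigma_b(v)=1\big]-\mathbf E\big[c_b(\pi_b(v))\mid\sigma_b(v)=0\big]\Big|\le\zeta,\tag{2}$$
*where $v$ is uniform on $V$.*

*Proof.* Choose $\beta\in(0,1)$ with $\beta\ln(e/\beta)\le\zeta^2/8$. Take $(V,E)$ from Lemma 3, with $N$ even and $N\ge12/\zeta^2$. Let $K=n|E|$, and let $B$ be the set of functions $b:E\to\{1,\dots,K\}$. Define
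$$\pi_b(v)=\big(v,\ (b(L))_{L\in E,\ v\notin L}\big),$$
and let $A$ be the set of all these values.

We have $\pi_b(v)=\pi_{b'}(v')$ exactly when $v=v'$ and $v$ lies in every edge on which $b$ and $b'$ differ. If they differ on just one edge $L$, the two images meet in $\pi_b(L)$. If they differ on two or more, the images share at most one element. This proves part 1.

Call an array $(c(b,v))_{b\in B,v\in V}$ *simple* if $c(b,v)=c_b(\pi_b(v))$ for some family $(c_b)$ of VC dimension less than $n$. We count the simple arrays before choosing the labels.

The set $\pi_b(L)$ does not depend on $b(L)$. So there are at most $|E||B|/K=|B|/n$ sets of this form. Each has $n$ elements, so a family of VC dimension less than $n$ omits some binary pattern on each. There are at most $(2^n)^{|B|/n}=2^{|B|}$ ways to specify one omitted pattern for every such set.

Fix one such specification. For each $b$, the row $c(b,\cdot)$ lies in the set of vectors on $V$ that avoid a prescribed pattern on every edge. This set of vectors shatters no set containing an edge, so its VC dimension is less than $\beta N$. By Theorem 1 it has at most $e^{\zeta^2N/8}$ members. The number of simple arrays is therefore at most $2^{|B|}e^{\zeta^2N|B|/8}$.

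Now split $V$ into $N/2$ pairs. Independently for each $b$ and each pair, let $\sigma_b$ give the label 1 to a random member of the pair and 0 to the other. Fix a simple array and signs $s_b\in\{-1,1\}$, and let $\Delta_b$ be the difference inside the absolute value in (2). Then $|B|^{-1}\sum_bs_b\Delta_b$ is an average of $N|B|/2$ independent variables with mean zero and values in $[-1,1]$. By Hoeffding's inequality it exceeds $\zeta$ with probability at most $e^{-\zeta^2N|B|/4}$. Summing over arrays and signs, the probability that (2) fails for some simple array is at most
$$\big(4e^{-\zeta^2N/8}\big)^{|B|}\le\big(4e^{-3/2}\big)^{|B|}<1 .$$
So suitable labels exist. □

We now define the class. Fix a nonincreasing unbounded function $\psi:(0,1]\to[2,\infty)$. For each $n\ge3$ choose an integer $T=T_n$ so large that
$$\psi\big(1/(2T)\big)\ge n\qquad\text{and}\qquad\log_2T\ge2^n.\tag{3}$$
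Apply Lemma 4 with $\zeta=1/(nT)$. Identify $A$ and $B$ with subsets of a sufficiently large finite field $\mathbb F$. Let $I$ be the set of ordered pairs $(s,t)$ of distinct elements of $\{1,\dots,T\}$, and put
$$X_n=A^T\times\mathbb F^I,\qquad W_n=B^T\times\mathbb F^I .$$
For $w=(b,q)\in W_n$ and $v\in V^T$, define $x_w(v)=(a,u)\in X_n$ by
$$a_t=\pi_{b_t}(v_t)\quad(1\le t\le T),\qquad u_{st}=a_sb_t+q_{st}\quad((s,t)\in I).\tag{4}$$
The equations for $u$ adapt the familiar point-line construction of graphs without four-cycles. We omit the equations with $s=t$ so that certain four-cycles survive.

The map $x_w$ is injective. We call its image $P_w$ the *carrier* of $w$. Let $X$ be the disjoint union of the $X_n$, and define $f_w:X\to[0,1]$ by
$$f_w(x_w(v))=\frac1T\sum_{t=1}^T\sigma_{b_t}(v_t),\qquad f_w=0\ \text{ outside }P_w .$$
Our class is $F=\{f_w:w\in W_n,\ n\ge3\}$.

A *line of $w$* is the image under $x_w$ of a set obtained by letting one coordinate of $v$ range over an edge and fixing the others. A line has $n$ points. We need three facts about lines.

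- **(L1)** Two distinct lines of $w$ share at most one point.
- **(L2)** If $|S|\ge2$ and each two points of $S$ lie on a line of $w$, then $S$ lies on a single line of $w$.
- **(L3)** On a line of $w$, the function $f_w$ takes its values in $\{j/T,(j+1)/T\}$ for some integer $0\le j<T$.

Fact (L1) follows from property 1 of Lemma 3, and (L3) from the definition of $f_w$. For (L2), three vectors that differ pairwise in exactly one coordinate must all differ in the same coordinate. Property 2 of Lemma 3 therefore puts any three points of $S$ on a line, and (L1) shows that one line contains all of $S$.

**Lemma 5** *If $w\ne w'$ and $|P_w\cap P_{w'}|\ge2$, then $P_w\cap P_{w'}$ is a line of $w$ and a line of $w'$.*

*Proof.* Both indices belong to the same $W_n$. Write $w=(b,q)$ and $w'=(b',q')$, and let $(a,u)$ and $(a',u')$ be distinct common points. Within a carrier $a$ determines $u$, so $a\ne a'$. A point together with $b$ determines $q$, so $b\ne b'$.

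By (4), $a_s(b_t-b'_t)=q'_{st}-q_{st}$, and the same holds with $a'$ in place of $a$. Thus
$$(a_s-a'_s)(b_t-b'_t)=0\qquad\text{for all }s\ne t.\tag{5}$$
Choose $t$ with $b_t\ne b'_t$. By (5), $a_s=a'_s$ for all $s\ne t$, so $a_t\ne a'_t$. By (5) again, $b_s=b'_s$ for all $s\ne t$.

The images of $\pi_{b_t}$ and $\pi_{b'_t}$ both contain $a_t$ and $a'_t$, so they meet in $\pi_{b_t}(L)$ for some edge $L$. Let $\ell$ consist of the points $(a'',u'')\in P_w$ with $a''_t\in\pi_{b_t}(L)$ and $a''_s=a_s$ for $s\ne t$. This is a line of $w$. Since (5) applies to any two common points, $P_w\cap P_{w'}\subseteq\ell$.

Conversely, let $(a'',u'')\in\ell$. Then $a''_s\in\pi_{b'_s}(V)$ for every $s$. For $(s,r)\in I$ we have
$$a''_s(b_r-b'_r)=a_s(b_r-b'_r)=q'_{sr}-q_{sr},$$
because either $b_r=b'_r$, or $r=t$ and $a''_s=a_s$. Hence $u''_{sr}=a''_sb'_r+q'_{sr}$, and the point lies in $P_{w'}$. So the intersection equals $\ell$. By symmetry it is also a line of $w'$. □

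The next two lemmas show that $F$ is small.

**Lemma 6** *$\mathrm{fat}_F(\epsilon)\le\psi(\epsilon)$ for all $0<\epsilon\le1$.*

*Proof.* Let $S$ be $\epsilon$-shattered with thresholds $\tau$. Since $\psi\ge2$, we may assume $|S|\ge3$. Members of $F$ are nonnegative, so $\tau\ge\epsilon$ on $S$. A function that is high at a point therefore has that point in its carrier.

Let $f_w$, with $w\in W_n$, be high on all of $S$. For any two points of $S$, a different function is high at these two and low at the rest. By Lemma 5 the two points lie on a line of $w$. By (L2), $S$ lies on one line $\ell$ of $w$, so $|S|\le n$.

Take distinct $x_1,x_2,x_3\in S$, and let $f_{w'}$ be high at $x_1,x_2$ and low at $x_3$. By Lemma 5 and (L1), $P_w\cap P_{w'}=\ell$, and $\ell$ is a line of $w'$. By (L3),
$$\tau(x_1)+\epsilon\le f_{w'}(x_1)\le f_{w'}(x_3)+1/T_n\le\tau(x_3)-\epsilon+1/T_n .$$
Exchanging $x_1$ and $x_3$ and adding the two inequalities gives $\epsilon\le1/(2T_n)$. By (3), $\psi(\epsilon)\ge n\ge|S|$. □

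**Lemma 7** *There is an absolute constant $C_0$ such that $\mathcal C(\epsilon,F)\le C_0\epsilon^{-2}\ln^3(e/\epsilon)$ for all $0<\epsilon\le1$.*

*Proof.* Take $J\ge2$ members of $F$ that are pairwise more than $\epsilon$ apart in $L_1(\mu)$. Draw $m=\lceil16\epsilon^{-1}\ln J\rceil$ independent points $x_i$ from $\mu$. For each pair $f,f'$, the Chernoff bound shows that $\sum_i|f(x_i)-f'(x_i)|\le\epsilon m/2$ with probability at most $e^{-\epsilon m/8}\le J^{-2}$. Since $\epsilon m/2>2$, we can fix the points so that
$$\sum_{i=1}^m|f(x_i)-f'(x_i)|>2\qquad\text{for every pair.}\tag{6}$$
Let $S$ be the set of these points, and write $m(U)=|\{i:x_i\in U\}|$. We count our $J$ functions $f_w$ according to their *traces* $P_w\cap S$.

By (6), at most one function has empty trace. At most $1+m(\{x\})/2$ have trace $\{x\}$, which gives at most $2m$ functions with one-point traces. At most $m^2/2$ functions have a trace containing two points that lie together in no other carrier.

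Call a line *shared* if it is the intersection of two carriers. By Lemma 5 and (L1), a carrier containing two points of a shared line contains the whole line. Consequently two distinct shared lines have at most one common point. By Lemma 5, (L1) and (L2), each function $f_w$ not yet counted has trace $\ell\cap S$, where $\ell$ is a shared line of $w$ and $|\ell\cap S|\ge2$.

Fix such a line $\ell\subseteq X_n$, and put $k=m(\ell)$ and $T=T_n$. Each function assigned to $\ell$ has an integer $j$ as in (L3).

- Suppose $k\le T$. If two functions have $|j-j'|\le T/k$, their sum in (6) is at most $k(|j-j'|+1)/T\le2$. So the integers $j$ are more than $T/k$ apart, and there are at most $k$ functions.
- Suppose $k>T$. By (L3) there are at most $T2^n$ functions. By (3) this is at most $k\log_2m$.

In both cases there are at most $m(\ell)\log_2m$ functions. A point of $S$ lies on fewer than $m$ shared lines that contain a second point of $S$, so $\sum_\ell m(\ell)\le m^2$. Altogether,
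$$J\le1+2m+m^2/2+m^2\log_2m\le3m^2\log_2m .$$
Since $m\le18\epsilon^{-1}\ln J$, this gives $J=O(\epsilon^{-3}\ln^3J)$, and hence $\ln J=O(\ln(e/\epsilon))$. Thus $m=O(\epsilon^{-1}\ln(e/\epsilon))$. Substituting this into the last display proves the lemma. □

It remains to show that $F$ cannot be approximated. For $w=(b,q)\in W_n$ and $0\le t\le T$, let $\mu_{w,t}$ be the distribution of $x_w(v)$ when the $v_s$ are independent, with $v_s$ uniform on $\sigma_{b_s}^{-1}(1)$ for $s\le t$ and on $\sigma_{b_s}^{-1}(0)$ for $s>t$. Thus $f_w=t/T$ on the support of $\mu_{w,t}$. We write $\mu(g)$ for the mean of $g$ under $\mu$.

**Lemma 8** *If a family of functions $g_w:X\to[0,1]$, $w\in W_n$, has pseudodimension less than $n$, then*
$$\frac1{|W_n|}\sum_{w\in W_n}\big|\mu_{w,T}(g_w)-\mu_{w,0}(g_w)\big|\le\frac1n .$$

*Proof.* We have $g_w=\int_0^1\mathbf 1[g_w>\theta]\,d\theta$, and for each $\theta$ the indicators have VC dimension less than $n$. So it suffices to treat Boolean families. Since $T\zeta=1/n$, the triangle inequality reduces the claim to
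$$\mathbf E_w\big|\mu_{w,t}(g_w)-\mu_{w,t-1}(g_w)\big|\le\zeta\qquad(1\le t\le T),\tag{7}$$
where $w$ is uniform on $W_n$.

Fix $t$. The coordinates $v_s$ with $s\ne t$ have the same distribution under $\mu_{w,t}$ and $\mu_{w,t-1}$. Draw $w=(b,q)$, then draw these coordinates, and let $a_s=\pi_{b_s}(v_s)$ for $s\ne t$. The left side of (7) is at most $\mathbf E|\Delta|$, where
$$\Delta=\mathbf E_{v_t}\big[g_w(x_w(v))\mid\sigma_{b_t}(v_t)=1\big]-\mathbf E_{v_t}\big[g_w(x_w(v))\mid\sigma_{b_t}(v_t)=0\big]$$
and $v_t$ is uniform on $V$.

Define $\tilde q\in\mathbb F^I$ by
$$\tilde q_{st}=q_{st}+a_sb_t\quad(s\ne t),\qquad\tilde q_{sr}=q_{sr}\quad(r\ne t).$$
Given $b$ and the $v_s$ with $s\ne t$, the vector $\tilde q$ is a translate of $q$, and so it is uniform. It follows that $b_t$ is uniform on $B$ and independent of
$$\omega=\big((b_s,v_s)_{s\ne t},\ \tilde q\big).$$

Condition on $\omega$. Then $w$ is a function $w(b_t)$ of $b_t$ alone, and (4) becomes
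$$u_{st}=\tilde q_{st}\quad(s\ne t),\qquad u_{sr}=a_sb_r+\tilde q_{sr}\quad(r\ne t).$$
These expressions depend on $b_t$ and $v_t$ only through $a_t$. Hence $x_w(v)=\phi(\pi_{b_t}(v_t))$ for an injection $\phi:A\to X$ determined by $\omega$.

The functions $c_{b_t}=g_{w(b_t)}\circ\phi$, $b_t\in B$, have VC dimension less than $n$. For this family, $\mathbf E[\,|\Delta|\mid\omega\,]$ is exactly the left side of (2), so it is at most $\zeta$. This proves (7). □

We can now state the main theorem. Write $s_+=\max\{s,0\}$.

**Theorem 9** *Let $\psi:(0,1]\to[2,\infty)$ be nonincreasing and unbounded. There are a countable set $X$ and a countable class $F$ of functions $X\to[0,1]$ with the following properties.*

1. *$\mathrm{fat}_F(\epsilon)\le\psi(\epsilon)$ and $\mathcal C(\epsilon,F)\le C_0\epsilon^{-2}\ln^3(e/\epsilon)$ for all $0<\epsilon\le1$.*
2. *For every $d$ and every $\eta>0$ there is a finite family $(D_w)_{w\in W}$ of finitely supported distributions on $X\times\{0,1\}$ as follows. Under $D_w$ the two outcomes are equally likely, and $y=f_w(x)$ for some $f_w\in F$. For every decision space, every loss $l$ with values in $[0,M]$, and every hypothesis space $H$ with $\mathrm{pdim}(l_H)\le d$,*
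$$\frac1{|W|}\sum_{w\in W}\Big(r_0-\inf_{h\in H}\mathbf r_{D_w}(h)\Big)_+\le M\eta .\tag{8}$$

Two remarks precede the proof. The absolute and squared losses are Lipschitz in the decision, so part 1 gives $\mathcal C(\epsilon,l_F)=O(\epsilon^{-3})$ for both. Empirical risk minimization therefore learns $F$ under every distribution, with sample complexity (1) for $k=3$. Also, the family in part 2 is chosen before $H$. If $H$ is random, averaging (8) gives a single $D_w$ on which the expected improvement over the blind risk is at most $M\eta$.

*Proof.* Part 1 is Lemmas 6 and 7. For part 2, take $n>\max\{2,d,1/\eta\}$ and $W=W_n$. Under $D_w$, let $y$ be a fair bit. Draw $x$ from $\mu_{w,T}$ if $y=1$, and from $\mu_{w,0}$ if $y=0$. Then $y=f_w(x)$.

Choose any $h_w\in H$ for each $w$, and put $g_w(x)=l(h_w(x),1)/M$. This family has pseudodimension at most $d<n$. Moreover,
$$\begin{aligned}
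\mathbf r_{D_w}(h_w)&=\tfrac12\,\mu_{w,0}\big(l(h_w(\cdot),0)+l(h_w(\cdot),1)\big)+\tfrac M2\big(\mu_{w,T}(g_w)-\mu_{w,0}(g_w)\big)\\
&\ge r_0-\tfrac M2\big|\mu_{w,T}(g_w)-\mu_{w,0}(g_w)\big| .
\end{aligned}$$
By Lemma 8 the average of $(r_0-\mathbf r_{D_w}(h_w))_+$ is at most $M/(2n)\le M\eta$. Since $W$ is finite and the $h_w$ were arbitrary, (8) follows. □

**Corollary 10** *Let $l$ be the absolute or the squared loss, and let $\psi:(0,1]\to[2,\infty)$ be nonincreasing.*

1. *If $\psi$ is bounded, every class $F$ with $\mathrm{fat}_F\le\psi$ has $d_F(m)=O(1)$.*
2. *If $\psi$ is unbounded, the class of Theorem 9 has $m/(16C_1)^2\le d_F(m)\le2m$ for all $m$.*

*Proof.* In the first case $\mathrm{pdim}(F)$ is finite. A condition $l(f(x),y)>\tau$ is a union of two threshold conditions on $f(x)$, so $\mathrm{pdim}(l_F)$ is finite by Theorem 1. Take $H=F$.

For the lower bound in the second case, let a random $H$ satisfy Definition 1 with dimension $d$. Take the family of Theorem 9 for $d$ and $\eta$. Draw $w$ uniformly, and draw $m$ independent examples $\bar z$ from $D_w$. For each fixed $H$, (8) and Theorem 2 give
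$$\mathbf E\Big(r_0-\inf_{h\in H}\hat{\mathbf r}(h;\bar z)\Big)_+\le\eta+C_1\sqrt{d/m}.$$
We have $\hat{\mathbf r}(f_w;\bar z)=0$ and $r_0\ge1/4$. So the quantity under the expectation is at least $1/8$ whenever the event in Definition 1 occurs. Averaging over $H$ gives $1/16\le\eta+C_1\sqrt{d/m}$. Now let $\eta\to0$.

For the upper bound, let $H$ consist of all functions $X\to[0,1]$ that are nonzero on at most $m$ instances. Some member attains the least possible empirical risk on any $m$ examples. Suppose $l_H$ shatters the examples $(x_j,y_j)$ with thresholds $\tau_j$. Some $h\in H$ reverses, for every $j$, the truth value that the zero function gives to $l(h(x_j),y_j)>\tau_j$. So there are at most $m$ distinct $x_j$. The decisions $y'$ with $l(y',y_j)\le\tau_j$ form an interval, and three intervals give at most seven membership patterns. Each instance therefore occurs at most twice, and $\mathrm{pdim}(l_H)\le2m$. □

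Finally, let $\mathcal V$ be the smallest collection of uniformly bounded classes of real functions on $X$ that contains those of finite pseudodimension and is closed under

- subclasses and finite unions;
- convex hulls and pointwise closures;
- forming $\{\varphi(g_1,\dots,g_k):g_i\in G_i\}$ for a continuous $\varphi:\mathbb R^k\to\mathbb R$.

**Corollary 11** *The class $F$ of Theorem 9 satisfies $\sup_{f\in F}\inf_{g\in G}\|f-g\|_\infty\ge1/2$ for every $G\in\mathcal V$. Thus no member of $\mathcal V$ approximates $F$ better than the constant $1/2$.*

*Proof.* Call $H$ *discrete* if its members take values in one finite set and have at most polynomially many restrictions to any $m$ points. Call a uniformly bounded class $G$ *tame* if for each $\epsilon>0$ there is a discrete $H$ with this property: for every $g\in G$ and every finitely supported $\mu$, some $h\in H$ is within $\epsilon$ of $g$ in $L_1(\mu)$.

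A bounded class of finite pseudodimension is tame: round its members to multiples of $\epsilon$, and apply Theorem 1 to each threshold. Subclasses, finite unions and pointwise closures clearly preserve tameness.

For a continuous $\varphi$, clip the approximating functions to a compact interval containing the ranges of the $G_i$, and apply $\varphi$ to them. The resulting class is discrete. By uniform continuity and Markov's inequality, its error tends to zero with the errors of its arguments.

If $|g|\le R$ throughout $G$, random sampling shows that every convex combination is within $R/\sqrt k$ in $L_1(\mu)$ of an average of $k$ members. Such averages form a tame class by the preceding case. Hence every $G\in\mathcal V$ is tame.

Given $G\in\mathcal V$ and $\epsilon>0$, take a corresponding discrete $H$, and let $H'$ be $H$ clipped to $[0,1]$. For the absolute loss, $l_{H'}$ has polynomially many restrictions to finite sets, so it has finite pseudodimension. Theorem 9 gives $f\in F$ and a finitely supported $\mu$ with $\|f-h\|_{L_1(\mu)}\ge1/2-\epsilon$ for all $h\in H'$, and hence for all $h\in H$. Therefore $\|f-g\|_\infty\ge1/2-2\epsilon$ for all $g\in G$. □
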